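\documentclass[12pt]{article}
\usepackage[margin=.88in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}^{p-1}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\argmin}{\operatornamewithlimits{argmin}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{conjecture}{Conjecture}

\title{Short Proofs for Cumulant Tensor Inference: The Minimax Rate and the Reverse Detection--Estimation Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tang, Han and Zhang proved that the order-$d$ cumulant tensor of a sub-Gaussian vector in $\R^p$ can be estimated from $n$ observations with minimax spectral-norm error $\sqrt{p/n}\wedge1$. They also showed that the sample cumulant tensor can be accurate at a scale where detection is hard under a low-degree conjecture. We give short, self-contained proofs of both results at full strength. For the minimax lower bound, a product of $d-1$ random signs places an arbitrary Gaussian mean inside the cumulant tensor, which reduces the problem to mean estimation. For the upper bounds, one truncation treats the optimal estimator and the sample cumulant tensor together, and no concentration theorem is imported. The low-degree bound follows by counting the observations that a polynomial can use. The same count at infinite degree gives the statistical detection limit.
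\end{abstract}

\section{Introduction}\label{sec:intro}

Cumulants of order three and higher measure how far a distribution is from Gaussian. They are the input to projection pursuit, independent component analysis and many moment methods. Such methods search over directions, so they need cumulant estimates that are accurate in all directions at once.

Let $X_1,\ldots,X_n$ be independent copies of $X\in\R^p$, and fix $d\ge3$. The target and the loss are
\[
\cK_d=\nabla^d\log\E e^{t^\top X}\big|_{t=0},
\qquad
\|\cT\|=\sup_{u_1,\ldots,u_d\in\Sp}\langle\cT,u_1\otimes\cdots\otimes u_d\rangle .
\]
Tang, Han and Zhang \cite{THZ} obtained two main results for this problem.
\begin{enumerate}
\item Over sub-Gaussian distributions, the minimax risk is of order $\sqrt{p/n}\wedge1$.
\item There is a \emph{reverse detection--estimation gap}. For certain alternatives, the sample cumulant tensor has error $o(\|\cK_d\|)$, although the low-degree likelihood ratio against the Gaussian null stays bounded.
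\end{enumerate}
Their proofs use two moment-matching constructions, an estimator with three sample-size branches for each moment order, a concentration theorem for sub-Weibull sums, and an enumeration of Hermite multi-indices. This paper asks: \emph{how little is needed to prove the two results?}

\paragraph{Overview of contributions.}
We reprove both results with three short arguments.

\smallskip
\noindent\textbf{(i) A cumulant tensor can store a mean.}
Let $\xi_1,\ldots,\xi_{d-1}$ be independent random signs, independent of $Y\sim N(\mu,I_{p-1})$. One fiber of the order-$d$ cumulant tensor of
\[
\Big(\frac{\xi_1+\cdots+\xi_{d-1}}{d-1},\ \xi_1\cdots\xi_{d-1}\,Y\Big)
\]
is a fixed multiple of $\mu$. Cumulant estimation is therefore at least as hard as Gaussian mean estimation. This replaces the perturbed density, the Hermite expansion and the $\chi^2$ calculation of \cite[Section B.1]{THZ}.

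\smallskip
\noindent\textbf{(ii) One truncation gives both upper bounds.}
We work with scalar projections and set to zero those whose $d$th power exceeds $\sqrt{n/p}$ in size. The retained values contribute the error $\sqrt{p/n}$, by the inequality $e^x\le1+x+x^2$ for $|x|\le1$. This already yields an optimal estimator. Restoring the discarded values adds $p^{d/2}/n$ for sub-Gaussian data, which yields the bound for the sample cumulant tensor. The argument replaces \cite[Sections B.4--B.6]{THZ} and the concentration theorem of \cite{GSS} on which they rely. It needs no intermediate moment tensors, feasibility analysis or integration of tails.

\smallskip
\noindent\textbf{(iii) One count gives both detection bounds.}
When $d-1$ moments are Gaussian, a monomial of degree $D$ can draw information from at most $D/d$ observations. We bound the likelihood ratio by this known principle, in a form that also holds for $D=\infty$. This removes the multi-index enumeration of \cite[Section B.7]{THZ}, and the statistical detection bound becomes a special case.

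\medskip
The minimax rate uses (i) and the first half of (ii). The reverse gap uses (ii) and (iii). The statements correspond as follows.
\begin{center}
\begin{tabular}{llll}
\hline
Result & In \cite{THZ} & Here & Proof\\
\hline
Estimation lower bound & Theorem 1 & Theorem~\ref{thm:lower} & \ref{pf:lower}\\
Detection lower bound & Theorem 2 & Theorem~\ref{thm:detect} & \ref{pf:ldp}\\
Sample cumulant upper bound & Theorem 3 & Theorem~\ref{thm:sample} & \ref{pf:upper}\\
Minimax upper bound & Theorem 6 & Theorem~\ref{thm:optimal} & \ref{pf:upper}\\
Low-degree bound & Lemma 1, Theorem 7 & Theorem~\ref{thm:ldp} & \ref{pf:ldp}\\
Reverse gap & Corollary 2 & Corollary~\ref{cor:gap} & \ref{pf:gap}\\
\hline
\end{tabular}
\end{center}

Section~\ref{sec:related} identifies the ideas we borrow, and Section~\ref{sec:prelim} fixes notation. Sections~\ref{sec:stat} and~\ref{sec:comp} state the statistical and computational results. Section~\ref{sec:discussion} discusses their scope. Appendix~\ref{app:proofs} contains the proofs, and Appendix~\ref{app:lemmas} proves three elementary lemmas.

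\subsection{Related Work}\label{sec:related}

\paragraph{Lower bounds for cumulants}
The closest work is \cite{THZ}. Its reverse gap is applied to norm approximation in \cite{THZ2}. Later minimax lower bounds, for bandable cumulants \cite{TZHW} and for fourth moments \cite{LSL}, also proceed by planting a non-Gaussian perturbation in a hidden direction. We have not seen the reduction from mean estimation used for this problem. Its ingredients are familiar. Products of random signs underlie the polarization identity, and \cite[Section B.10]{THZ} uses them to relate two computational conjectures. The bound for the Gaussian mean is Assouad's hypercube argument \cite[Chapter 2]{Tsy}.

\paragraph{Robust estimation}
Fitting one parameter to robust estimates in many directions is an established method; see Lugosi and Mendelson \cite{LM}. It is used for moment tensors in \cite{THZ} and by Oliveira, Rico and Thompson \cite{ORT}. The latter authors combine trimmed means with a minimax fit of the form \eqref{eq:estimator}. Their PAC-Bayesian analysis is much longer than ours, and it gives dimension-free, contamination-robust bounds under $2d$ moments. Our inequality \eqref{eq:pointwise} is a hard-truncation form of Catoni's influence-function bound \cite{Cat}.

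\paragraph{Concentration of sample tensors}
Sharp dimension-free bounds for sub-Gaussian sample moment tensors appear in \cite{ACS}. Truncation is a standard approach to heavy-tailed sums \cite{BMP}. Our saving comes from using the truncation level of the optimal estimator for the sample tensor as well. The two cases in Lemma~\ref{lem:lip} are a scalar version of an argument in \cite[Section B.4]{THZ}.

\paragraph{Computational hardness}
The testing problem is an instance of non-Gaussian component analysis. Low-degree bounds for this and related models appear in \cite{DH,SBGG,DPLB}. The correlation bound \eqref{eq:corr} and the use of Legendre polynomials to match moments come from Diakonikolas, Kane and Stewart \cite{DKS}. Counting the observations involved in a polynomial is the samplewise degree of Brennan et al.\ \cite{BBHLS}. Argument (iii) combines these ideas, and we claim no new technique for it.

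\section{Preliminaries and Notation}\label{sec:prelim}

\paragraph{Notation}
Throughout, $d\ge3$ is fixed and $p,n\ge1$. Subscripts on constants list the parameters they depend on. We write $G$ for a standard normal variable, $\phi$ for its density, and $\nu f=\int f\,d\nu$. A random sign is uniform on $\{\pm1\}$. As in \cite{THZ}, $X$ is \emph{$\beta$-subexponential} if $\E\exp(|v^\top X|^\beta)\le2$ for all $v\in\Sp$, and the sub-Gaussian class is
\[
\cF=\big\{X\in\R^p:\ \E\exp\big((v^\top X)^2/4\big)\le2\ \text{ for all }v\in\Sp\big\}.
\]

\paragraph{Sample cumulant tensor}
A law $\nu$ on $\R$ with $d$ finite moments has $d$th cumulant
\begin{equation}\label{eq:kappa}
\kappa_d(\nu)=\sum_{\pi}(-1)^{|\pi|-1}(|\pi|-1)!\prod_{B\in\pi}\nu\big(y^{|B|}\big),
\end{equation}
where $\pi$ runs over the partitions of $\{1,\ldots,d\}$. Let $\nu_u$ be the law of $u^\top X$, and let $\widehat\nu_u$ be the empirical law of $u^\top X_1,\ldots,u^\top X_n$. The cumulant tensor $\cK_d=\cK_d(X)$ and the \emph{sample cumulant tensor} $\widehat\cK_d$ are the symmetric tensors determined by
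\[
\langle\cK_d,u^{\otimes d}\rangle=\kappa_d(\nu_u),
\qquad
\langle\widehat\cK_d,u^{\otimes d}\rangle=\kappa_d(\widehat\nu_u),
\qquad u\in\R^p .
\]
The first agrees with the definition in Section~\ref{sec:intro} when $\E e^{t^\top X}$ is finite near zero. The second is the plug-in estimator of \cite{THZ}, and it can be computed in $O_d(np^d)$ operations.

\section{Statistical Limits}\label{sec:stat}

\subsection{Lower Bounds for Estimation and Detection}

We start with the lower half of the minimax theorem.

\begin{theorem}[Estimation lower bound]\label{thm:lower}
For all $p\ge2$ and $n\ge1$,
\[
\inf_{\widehat\cK}\ \sup_{X\in\cF}\ \E\|\widehat\cK-\cK_d(X)\|
\ \ge\ \frac{(d-1)!}{10\cdot2^d(d-1)^{d-1}}\Big(\sqrt{\frac pn}\wedge1\Big).
\]
\end{theorem}

Testing is impossible below the same scale.

\begin{theorem}[Detection lower bound]\label{thm:detect}
There is $c_d>0$ such that, if $0<\rho\le c_d(\sqrt{p/n}\wedge1)$, then every test $\psi$ based on $n$ observations satisfies
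\[
\sup_{X\in\cF:\ \cK_d(X)=0}\PP(\psi=1)
+\sup_{X\in\cF:\ \|\cK_d(X)\|\ge\rho}\PP(\psi=0)\ \ge\ \frac12 .
\]
\end{theorem}

\subsection{Sample Cumulant Tensors}

The next bound is the estimation half of the reverse gap.

\begin{theorem}[Upper bound for sample cumulant tensors]\label{thm:sample}
Let $X$ be $\beta$-subexponential with $0<\beta\le d$. With probability at least $1-e^{-p}$,
\[
\|\widehat\cK_d-\cK_d\|\le C_{\beta,d}\Big(\sqrt{\frac pn}+\frac{p^{d/\beta}}n\Big).
\]
\end{theorem}

In the proof, the second term arises only from large projections. Removing them gives an optimal estimator.

\subsection{Statistically Optimal Estimator}

Define
\begin{equation}\label{eq:trunc}
\lambda=\sqrt{p/n},\qquad w(y)=1\vee|y|^d,\qquad \tau(y)=y\,\one\{\lambda w(y)\le1\},
\end{equation}
and let $\bar\nu_u$ be the empirical law of $\tau(u^\top X_1),\ldots,\tau(u^\top X_n)$. Let $\cN\subset\Sp$ be the finite net of Lemma~\ref{lem:net}. Our estimator is the best uniform fit to the cumulants of the truncated projections:
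\begin{equation}\label{eq:estimator}
\widehat\cK_d^\star\in\argmin_{\cT\ \mathrm{symmetric}}\ \max_{u\in\cN}\big|\langle\cT,u^{\otimes d}\rangle-\kappa_d(\bar\nu_u)\big| .
\end{equation}
The objective is convex, and it is coercive by Lemma~\ref{lem:net}. Minimizers therefore exist, and we take the one of least Frobenius norm.

\begin{theorem}[Statistically optimal cumulant estimator]\label{thm:optimal}
Suppose that $\E|v^\top X|^{2d}\le V$ for all $v\in\Sp$. Then
\[
\|\widehat\cK_d^\star-\cK_d\|\le C_{d,V}\Big(\sqrt{\frac pn}\wedge1\Big)
\]
with probability at least $1-e^{-2p}$. The same bound holds for $\E\|\widehat\cK_d^\star-\cK_d\|$.
\end{theorem}

The hypothesis holds with $V=C_d$ on $\cF$, so Theorems~\ref{thm:lower} and~\ref{thm:optimal} establish the minimax rate. It also holds with $V=C_{\beta,d}$ for $\beta$-subexponential vectors, for every $\beta>0$. Thus \eqref{eq:estimator} has all the guarantees that \cite[Theorem 6]{THZ} proves for a different estimator, and it needs no knowledge of $\beta$ or $V$. Both estimators use a net of exponential size.

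\section{Computational Limits}\label{sec:comp}

\subsection{Low-degree Polynomial Framework}

For a null law $\QQ$ and an alternative law $\PP$, let $L=d\PP/d\QQ$. We write $L_{\le D}$ for the orthogonal projection of $L$, in $L^2(\QQ)$, onto the polynomials of total degree at most $D$, and we put $L_{\le\infty}=L$. Norms of these functions are taken in $L^2(\QQ)$. Boundedness of $\|L_{\le D}\|$ at polylogarithmic degree is a standard form of evidence that efficient tests fail \cite{KWB}.

\subsection{Computational Detection Lower Bound}

Call a real variable $W$ \emph{admissible} if it has density $(1+h)\phi$, where $h$ is bounded and
\[
\E[h(G)G^k]=0\quad(0\le k<d),\qquad \E[h(G)G^d]\ne0 .
\]
Its moments below order $d$ are Gaussian, so $\kappa_d(W)=\E[h(G)G^d]$ by \eqref{eq:kappa}. The variable used in \cite{THZ} is a bounded exponential tilt of $\phi$ with these moments, and hence is admissible. Our results cover every admissible $W$. An explicit example is given by
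\begin{equation}\label{eq:legendre}
h(x)=\frac{\phi(1)}{4\phi(x)}\,\ell_d(x)\,\one\{|x|\le1\},
\end{equation}
where $\ell_d$ is the Legendre polynomial of degree $d$. On $[-1,1]$, this polynomial is bounded by one and is orthogonal to $1,\ldots,x^{d-1}$ but not to $x^d$. So \eqref{eq:legendre} defines an admissible variable with $|h|\le1/4$.

For $u\in\Sp$ and $0<\gamma<1$, let $P_{u,\gamma}$ be the law of
\[
\big(\sqrt\gamma\,W+\sqrt{1-\gamma}\,G\big)u+(I_p-uu^\top)Z,
\]
where $W$, $G$ and $Z\sim N(0,I_p)$ are independent. With $\gamma=a/(1+a)$, this is the whitened version of $\sqrt a\,Wu+Z$ studied in \cite[Section 4.2]{THZ}. It is $\sqrt\gamma\,Wu$ plus an independent Gaussian vector. Its cumulant tensor is therefore $\gamma^{d/2}\kappa_d(W)u^{\otimes d}$, with norm
\begin{equation}\label{eq:rho}
\rho=\gamma^{d/2}|\kappa_d(W)| .
\end{equation}
The testing problem is
\begin{equation}\label{eq:test}
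H_0:\ \QQ=N(0,I_p)^{\otimes n}
\qquad\text{vs.}\qquad
H_1:\ \PP=\E_u\,P_{u,\gamma}^{\otimes n},
\end{equation}
with $u$ uniform on $\{\pm p^{-1/2}\}^p$.

\begin{theorem}[Low-degree likelihood-ratio bound]\label{thm:ldp}
Let $W$ be admissible and $\chi=\E h(G)^2$. In problem \eqref{eq:test}, for every $D\in\{0,1,\ldots,\infty\}$,
\begin{equation}\label{eq:ldp}
\|L_{\le D}\|^2\le1+\sum_{1\le j\le D/d}\binom nj(\chi\gamma^d)^j\Big(\frac{dj}p\wedge1\Big)^{dj/2}.
\end{equation}
In particular, $\|L_{\le D}\|^2\le2$ whenever
\begin{equation}\label{eq:eta}
\eta:=e\,d\,\chi\,\gamma^d\,\frac np\Big(\frac Dp\wedge1\Big)^{d/2-1}\le\frac12 .
\end{equation}
\end{theorem}

With $m=dj$, the $j$th term of \eqref{eq:ldp} is at most $(\chi^{1/d}\gamma\,m^{1/2}n^{1/d}p^{-1/2})^m$. This gives \cite[Lemma 1]{THZ} with $m^{1/2}$ in place of $m^4$. If $p\ge n^{2/d+\varepsilon}$, the sum is then bounded for $D\le\chi^{-2/d}n^\varepsilon/4$, which contains \cite[Theorem 7]{THZ}.

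The passage to algorithms rests on the following hypothesis. Tang, Han and Zhang state it for their choice of $W$.

\begin{conjecture}[{\cite[Conjecture 1]{THZ}}]\label{conj}
There is $c^{\rm LD}>0$ with the following property. Suppose that $n$ is polynomially bounded in $p$ and that $\|L_{\le D}\|=O(1)$ for $D=\lfloor c^{\rm LD}(\log p)^2\rfloor$. Then no randomized polynomial-time test for \eqref{eq:test} has both error probabilities tending to zero.
\end{conjecture}

For fixed $\varepsilon>0$ and $p\ge n^{2/d+\varepsilon}$, we have $\eta\to0$ at this degree. This recovers the conditional hardness statement of \cite[Corollary 1]{THZ}.

\subsection{The Reverse Detection--Estimation Gap}

Combining Theorems~\ref{thm:sample} and~\ref{thm:ldp} gives the second main result. Write $r_{p,n}=\sqrt{p/n}+p^{d/2}/n$.

\begin{corollary}[Reverse detection--estimation gap]\label{cor:gap}
Fix an admissible $W$ and $c>0$. There are $c',C>0$, depending only on $d$, $W$ and $c$, such that the following holds. Let $p\to\infty$, and suppose that the signal \eqref{eq:rho} satisfies
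\begin{equation}\label{eq:window}
r_{p,n}\ll\rho\le c'\sqrt{\frac{p^{d/2}}{n(\log p)^{d-2}}}\,.
\end{equation}
\begin{enumerate}
\item[(a)] Under $\QQ$ and under each $P_{u,\gamma}^{\otimes n}$, we have $\|\widehat\cK_d-\cK_d\|\le Cr_{p,n}=o(\rho)$ with probability at least $1-e^{-p}$.
\item[(b)] For $D=\lfloor c(\log p)^2\rfloor$, we have $\|L_{\le D}\|^2\le2$.
\end{enumerate}
If Conjecture~\ref{conj} holds for $W$ with $c^{\rm LD}=c$, and $n$ is polynomially bounded in $p$, then no polynomial-time test for \eqref{eq:test} has both error probabilities tending to zero.
\end{corollary}

The parameters in \cite[Corollary 2]{THZ} are $n=\lfloor p^{d/2+\varepsilon}\rfloor$ with $0<\varepsilon<d/2-1$, and $a\asymp p^{1/2}n^{-1/d}(\log n)^{-8}$. They give
\[
r_{p,n}\asymp p^{d/2}/n\asymp p^{-\varepsilon},\qquad \rho\asymp p^{-\varepsilon/2}(\log p)^{-4d}.
\]
So \eqref{eq:window} holds for large $p$, and that corollary follows. More generally, some $\gamma$ satisfies \eqref{eq:window} whenever $n\gg p^{d/2}(\log p)^{d-2}$.

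\section{Discussion}\label{sec:discussion}

Both halves of the minimax theorem come down to estimating means. The lower bound is already forced by $p-1$ entries of the tensor, which form a Gaussian mean. The upper bound estimates $e^{O_d(p)}$ scalar means simultaneously. Hermite polynomials are needed only for testing.

We have not reproved the lower bounds for the sample cumulant tensor, the Frobenius-norm test, or the reduction between estimation conjectures \cite[Theorems 4, 5, 8 and Proposition 1]{THZ}. Neither main result depends on them. As in \cite{THZ}, the statements about polynomial-time tests assume Conjecture~\ref{conj}. All other results here are unconditional.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{pf:lower}

We embed a Gaussian mean in the cumulant tensor, and then bound the risk of estimating that mean.

\begin{proof}
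\textbf{Step 1: The embedding.}
Put $k=d-1$ and $m=p-1$. Let $Y\sim N(\mu,I_m)$ with $\|\mu\|\le1$, and let $\xi_1,\ldots,\xi_k$ be independent random signs, independent of $Y$. Set
\[
S=\frac{\xi_1+\cdots+\xi_k}k,\qquad \sigma=\xi_1\cdots\xi_k,\qquad X=\frac12(S,\sigma Y)\in\R^p .
\]
The vector $2X$ is the sum of $(S,\sigma\mu)$, which has length at most $\sqrt2$, and $(0,\sigma(Y-\mu))$. Hence $X\in\cF$, because for every $v\in\Sp$,
\[
\E e^{(v^\top X)^2/4}\le\E e^{(\sqrt2+|G|)^2/16}\le\E e^{1/4+G^2/8}=e^{1/4}\sqrt{4/3}<2 .
\]
By independence,
\[
\nabla_t\log\E e^{sS+\sigma t^\top Y}\Big|_{t=0}
=\frac{\E[\sigma e^{sS}]}{\E e^{sS}}\,\mu
=\tanh^k(s/k)\,\mu .
\]
Differentiating $k$ times at $s=0$ gives
\begin{equation}\label{eq:fiber}
\cK_d(X)_{1,\ldots,1,j+1}=b\,\mu_j\quad(1\le j\le m),\qquad b=2^{-d}k!/k^k .
\end{equation}

Now let $\widehat\cK$ be any estimator. Given $n$ copies $Y_1,\ldots,Y_n$ of $Y$, draw fresh signs to form $n$ copies of $X$, apply $\widehat\cK$, and set $\widehat\mu_j=\widehat\cK_{1,\ldots,1,j+1}/b$. The Euclidean norm of a fiber of a tensor is at most its spectral norm. So \eqref{eq:fiber} gives $\|\widehat\cK-\cK_d(X)\|\ge b\,\|\widehat\mu-\mu\|$.

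\smallskip
\noindent\textbf{Step 2: The Gaussian mean.}
Draw $\mu$ uniformly from $\{\pm\theta\}^m$, where $\theta=(m\vee n)^{-1/2}$, so that $\|\mu\|\le1$. The $m$ coordinates are independent experiments. The Bayes rule for the sign of $\mu_j$ is thus the sign of $\sum_i(Y_i)_j$, and it errs with probability $\PP(G>\theta\sqrt n)\ge\PP(G>1)>1/7$.

Let $N_{\rm err}$ count the coordinates in which $\widehat\mu$ and $\mu$ have different signs, with zero counted as positive. Then $\E N_{\rm err}\ge m/7$ and $\|\widehat\mu-\mu\|\ge\theta\sqrt{N_{\rm err}}\ge\theta N_{\rm err}/\sqrt m$. Since $m\ge p/2$,
\[
\E\|\widehat\cK-\cK_d(X)\|\ge\frac{b\,\theta\sqrt m}7\ge\frac b{10}\Big(\sqrt{\frac pn}\wedge1\Big).
\]
The supremum over $\cF$ is at least this average over $\mu$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:sample} and~\ref{thm:optimal}}\label{pf:upper}

The proof applies Lemma~\ref{lem:max} twice, first to the retained projections and then to the discarded ones. Lemmas~\ref{lem:net} and~\ref{lem:lip} convert scalar moment errors into tensor errors. We measure moment errors by
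\begin{equation}\label{eq:delta}
\delta(\nu',\nu)=\max_{f\in\cG}\,(\nu'f-\nu f)\ge0,
\qquad
\cG=\{\pm y,\pm y^2,\ldots,\pm y^d,|y|^d\}.
\end{equation}

\begin{proof}
Recall $\lambda$, $w$ and $\tau$ from \eqref{eq:trunc}. Each $f\in\cG$ satisfies $f(0)=0$ and $|f|\le w$. In both theorems, $\nu_uw\le\nu_uw^2\le1+V$ for $u\in\Sp$, where $V=C_{\beta,d}$ in Theorem~\ref{thm:sample}. Constants $C$ depend only on $d$ and $V$, and in Step 3 also on $\beta$.

\smallskip
\noindent\textbf{Step 1: The retained projections.}
For all $f\in\cG$ and $y\in\R$,
\begin{equation}\label{eq:pointwise}
e^{\lambda f(\tau(y))}\le1+\lambda f(y)+\lambda^2w(y)^2 .
\end{equation}
If $\lambda w(y)\le1$, this follows from $e^x\le1+x+x^2$ on $[-1,1]$. Otherwise the left side equals one, and $\lambda^2w(y)^2\ge\lambda w(y)\ge-\lambda f(y)$.

For $u\in\cN$ and $f\in\cG$, let $F(x)=\lambda\big(f(\tau(u^\top x))-\nu_uf\big)$. Taking expectations in \eqref{eq:pointwise} and using $1+x\le e^x$ gives $\E e^{F(X)}\le e^{(1+V)p/n}$. There are at most $e^{Cp}$ such functions, and
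\[
\max_F\sum_{i=1}^nF(X_i)=n\lambda\Delta=\frac p\lambda\,\Delta,
\qquad\text{where }\ \Delta=\max_{u\in\cN}\delta(\bar\nu_u,\nu_u).
\]
Lemma~\ref{lem:max} therefore yields
\begin{equation}\label{eq:Delta}
\E\Delta\le C\lambda,\qquad \PP(\Delta>C\lambda)\le e^{-2p}.
\end{equation}

\smallskip
\noindent\textbf{Step 2: The optimal estimator.}
The true tensor $\cK_d$ is a candidate in \eqref{eq:estimator}. By Lemma~\ref{lem:net}, the triangle inequality and Lemma~\ref{lem:lip},
\[
\|\widehat\cK_d^\star-\cK_d\|\le4e^d\max_{u\in\cN}|\kappa_d(\bar\nu_u)-\kappa_d(\nu_u)|\le C\Delta .
\]
For $n\ge p$, Theorem~\ref{thm:optimal} follows from \eqref{eq:Delta}. For $n<p$, we have $\tau\equiv0$, so $\Delta\le\max_u\nu_uw\le1+V$ and the theorem follows again.

\smallskip
\noindent\textbf{Step 3: The discarded projections.}
Assume the hypothesis of Theorem~\ref{thm:sample}. Put $\alpha=\beta/d\le1$ and $z(y)=w(y)\one\{\lambda w(y)>1\}$. Then $|f(y)-f(\tau(y))|\le z(y)$ for $f\in\cG$. Since $x\mapsto x^\alpha$ is subadditive, every $u\in\cN$ satisfies
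\begin{equation}\label{eq:split}
\delta(\widehat\nu_u,\nu_u)\le\Delta+\frac1n\sum_{i=1}^nz(u^\top X_i)
\le\Delta+\frac1n\Big(\sum_{i=1}^nz(u^\top X_i)^\alpha\Big)^{d/\beta}.
\end{equation}
Wherever $z(y)\ne0$ we have $\lambda^2w(y)^2>1$. Also $w(y)^\alpha\le1+|y|^\beta$. Hence
\[
e^{z(y)^\alpha/2}\le1+\lambda^2w(y)^2e^{w(y)^\alpha/2}\le1+C\lambda^2e^{|y|^\beta}.
\]
The functions $F(x)=z(u^\top x)^\alpha/2$, $u\in\cN$, thus satisfy $\E e^{F(X)}\le e^{2Cp/n}$. By Lemma~\ref{lem:max}, with probability at least $1-e^{-2p}$, the last sum in \eqref{eq:split} is at most $Cp$ for all $u\in\cN$. Together with \eqref{eq:Delta} and Lemmas~\ref{lem:net} and~\ref{lem:lip}, this gives
\[
\|\widehat\cK_d-\cK_d\|\le C\max_{u\in\cN}\delta(\widehat\nu_u,\nu_u)\le C\Big(\lambda+\frac{p^{d/\beta}}n\Big)
\]
with probability at least $1-2e^{-2p}\ge1-e^{-p}$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:ldp} and~\ref{thm:detect}}\label{pf:ldp}

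We use two textbook facts \cite[Chapters 9 and 11]{OD}.
\begin{itemize}
\item The normalized Hermite polynomials $H_0,H_1,\ldots$ form an orthonormal basis of $L^2(\phi)$. For $|r|\le1$, the operator $T_rf(x)=\E f(rx+\sqrt{1-r^2}\,G)$ is self-adjoint on this space, and $T_rH_k=r^kH_k$.
\item The average $R$ of $p$ independent random signs satisfies $\E|R|^q\le(q/p)^{q/2}$ for $q\ge2$ (Khintchine's inequality).
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:ldp}]
\textbf{Step 1: One observation.}
By admissibility, $h=\sum_{k\ge d}a_kH_k$ with $\sum_ka_k^2=\chi$. Put $g=T_{\sqrt\gamma}h$. For bounded $f$,
\[
\E f\big(\sqrt\gamma\,W+\sqrt{1-\gamma}\,G\big)=\langle T_{\sqrt\gamma}f,1+h\rangle=\langle f,1+g\rangle .
\]
Therefore
\begin{equation}\label{eq:density}
\frac{dP_{u,\gamma}}{dN(0,I_p)}(y)=1+g(u^\top y)\le1+\|h\|_\infty .
\end{equation}
For $Z\sim N(0,I_p)$ and $u,v\in\Sp$,
\begin{equation}\label{eq:corr}
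\big|\E\,g(u^\top Z)g(v^\top Z)\big|=|\langle g,T_{u^\top v}\,g\rangle|
=\Big|\sum_{k\ge d}a_k^2(\gamma\,u^\top v)^k\Big|\le\chi\gamma^d|u^\top v|^d .
\end{equation}
Moreover, $g(u^\top Z)$ is orthogonal to every polynomial in $Z$ of degree below $d$. Indeed, the conditional expectation of such a polynomial given $u^\top Z$ is a polynomial in $u^\top Z$ of degree below $d$.

\smallskip
\noindent\textbf{Step 2: Counting observations.}
Expanding the product of the densities \eqref{eq:density} gives
\[
L=\sum_{J\subseteq\{1,\ldots,n\}}L_J,\qquad L_J=\E_u\prod_{i\in J}g(u^\top y_i).
\]
The $L_J$ are mutually orthogonal because $\E g(G)=0$. If $|J|>D/d$, then a monomial of degree at most $D$ has degree below $d$ in some $y_i$ with $i\in J$. Integrating over that $y_i$ shows that the monomial is orthogonal to $L_J$. So $L_{\le D}$ is the projection of $\sum_{|J|\le D/d}L_J$, and
\[
\|L_{\le D}\|^2\le\sum_{|J|\le D/d}\|L_J\|^2 .
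\]
Let $u,v$ be independent draws from the prior. Then $u^\top v$ is an average of $p$ independent random signs. For $|J|=j\ge1$, inequality \eqref{eq:corr}, Khintchine's inequality and $|u^\top v|\le1$ give
\[
\|L_J\|^2=\E_{u,v}\big[\E_Z\,g(u^\top Z)g(v^\top Z)\big]^j
\le(\chi\gamma^d)^j\Big(\frac{dj}p\wedge1\Big)^{dj/2}.
\]
This proves \eqref{eq:ldp}. Finally, for $1\le j\le D/d$,
\[
\binom nj\le\Big(\frac{en}j\Big)^j,
\qquad
\Big(\frac{dj}p\wedge1\Big)^{d/2}\le\frac{dj}p\Big(\frac Dp\wedge1\Big)^{d/2-1}.
\]
The $j$th term of \eqref{eq:ldp} is thus at most $\eta^j$, which proves the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:detect}]
Take $h$ from \eqref{eq:legendre}, $\gamma^d=((p/n)\wedge1)/d$ and $D=\infty$. Then $\eta\le e/16$, so $\|L\|^2\le2$. Every test satisfies
\[
\QQ(\psi=1)+\PP(\psi=0)\ge1-\tfrac12\E_\QQ|L-1|\ge1-\tfrac12\sqrt{\|L\|^2-1}\ge\tfrac12 .
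\]
By \eqref{eq:density}, the null and all the laws $P_{u,\gamma}$ lie in $\cF$, since $\frac54\E e^{G^2/4}=\frac54\sqrt2<2$. The null has $\cK_d=0$. By \eqref{eq:rho}, each $P_{u,\gamma}$ has $\|\cK_d\|=c_d(\sqrt{p/n}\wedge1)$, where $c_d=|\kappa_d(W)|/\sqrt d$. The largest type II error over $u$ is at least its average $\PP(\psi=0)$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:gap}}\label{pf:gap}

\begin{proof}
Let $B=1+\|h\|_\infty$ and $t=\log_2(2B)\ge1$. Let $X$ have law $N(0,I_p)$ or $P_{u,\gamma}$. By Jensen's inequality and \eqref{eq:density}, every $v\in\Sp$ satisfies
\[
\E e^{(v^\top X)^2/(4t)}\le\big(\E e^{(v^\top X)^2/4}\big)^{1/t}\le(\sqrt2B)^{1/t}\le2 .
\]
So $X/(2\sqrt t)$ is $2$-subexponential. Cumulants are homogeneous of degree $d$, and Theorem~\ref{thm:sample} gives (a). For (b), equations \eqref{eq:rho}, \eqref{eq:eta} and \eqref{eq:window} give
\[
\eta\le\frac{e\,d\,\chi\,c^{d/2-1}}{\kappa_d(W)^2}\cdot\frac{\rho^2n(\log p)^{d-2}}{p^{d/2}}\le\frac12
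\]
when $c'$ is small enough, so Theorem~\ref{thm:ldp} applies. The last assertion is Conjecture~\ref{conj} applied to (b).
\end{proof}

\section{Lemmas}\label{app:lemmas}

The first two lemmas are standard. We include their proofs for completeness.

\begin{lemma}[Net]\label{lem:net}
There is a set $\cN\subset\Sp$ with $|\cN|\le e^{C_dp}$ such that every symmetric order-$d$ tensor satisfies $\|\cT\|\le2e^d\max_{u\in\cN}|\langle\cT,u^{\otimes d}\rangle|$.
\end{lemma}

\begin{proof}
For independent random signs $\xi_j$, expanding the power shows that
\[
d!\,\langle\cT,u_1\otimes\cdots\otimes u_d\rangle
=\E\Big[\xi_1\cdots\xi_d\,\big\langle\cT,(\xi_1u_1+\cdots+\xi_du_d)^{\otimes d}\big\rangle\Big].
\]
Since $d^d/d!\le e^d$, it follows that $\|\cT\|\le e^d\sup_{v\in\Sp}|\langle\cT,v^{\otimes d}\rangle|$. The map $v\mapsto\langle\cT,v^{\otimes d}\rangle$ is $d\|\cT\|$-Lipschitz on the sphere. Let $\cN$ be a maximal $\epsilon$-separated subset of $\Sp$, with $\epsilon=1/(2de^d)$. It is an $\epsilon$-net, and $|\cN|\le(1+2/\epsilon)^p$ by comparing volumes. Hence $\|\cT\|\le e^d\max_{u\in\cN}|\langle\cT,u^{\otimes d}\rangle|+\|\cT\|/2$.
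\end{proof}

\begin{lemma}[Maximum of sums]\label{lem:max}
Consider at most $e^{Ap}$ functions $F$, each with $\E e^{F(X)}\le e^{Ap/n}$. Then $M=\max_F\sum_{i=1}^nF(X_i)$ satisfies $\E M\le2Ap$ and $\PP\big(M>(2A+2)p\big)\le e^{-2p}$.
\end{lemma}

\begin{proof}
By independence, $\E e^M\le\sum_F(\E e^{F(X)})^n\le e^{2Ap}$. Apply Jensen's and Markov's inequalities.
\end{proof}

\begin{lemma}[From moments to cumulants]\label{lem:lip}
Let $\nu,\nu'$ be laws on $\R$ with $d$ finite moments, and suppose that $\nu w\le A$. With $\delta=\delta(\nu',\nu)$ as in \eqref{eq:delta}, we have $|\kappa_d(\nu')-\kappa_d(\nu)|\le C_{d,A}\,\delta$.
\end{lemma}

\begin{proof}
If $\delta\le1$, the two vectors of first $d$ moments lie in $[-A-1,A+1]^d$ and differ by at most $\delta$ in each coordinate. The polynomial \eqref{eq:kappa} is Lipschitz on this cube.

If $\delta>1$, use H\"older's inequality to bound the absolute value of each product of moments in \eqref{eq:kappa} by the $d$th absolute moment. This gives
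\[
|\kappa_d(\nu')|+|\kappa_d(\nu)|\le C_d\big(\nu'|y|^d+\nu|y|^d\big)\le C_d(2A+\delta)\le C_d(2A+1)\,\delta .\qedhere
\]
\end{proof}

\end{document}
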